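# How many days does it take to tell stochastic volatility from the diurnal pattern? A minimax assessment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many days of noisy high-frequency data are needed to detect diffusive stochastic volatility on a given day, when the diurnal pattern is unknown and the other days may be stochastic as well. The stochastic log-variance is a continuous Itô semimartingale with bounded coefficients. Price jumps have activity index below one. The noise is independent and light-tailed, and its variance need not follow the pattern. The log-pattern is bounded and has $L^2$-smoothness $\alpha\in[0,1]$. We find the minimax rate for the day's volatility of volatility for every $\alpha$ and every number of days. If the log-pattern is merely bounded and there are $n$ prices per day, one day permits no consistent estimator, two days give exactly $(\log n)^{-3/2}$, and three days give $n^{-1/8}$. The last rate does not improve with more days or with a known pattern. The smoothness needed to reach it with one, two and three days is $3/4$, $1/2$ and $0$. For $\alpha\le1/2$ and a fixed number of days, the same rates are the detection boundaries for testing that the pattern explains all of the day's variation in volatility.

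## 1 Introduction

Intraday volatility is usually modeled as the product of a stochastic factor and a deterministic function of the time of day (e.g., Andersen and Bollerslev, 1997). Christensen, Hounyo and Podolskij (2018), henceforth CHP, test day by day whether the stochastic factor is constant. They first estimate the pattern, which they assume to be continuously differentiable, from a number of days that grows faster than $\sqrt n$. They describe this long span as an unavoidable limitation of their method.

Neither requirement is innocuous. The pattern changes over time (Andersen, Thyrsgaard and Todorov, 2019), which favors short samples. It is also irregular: the estimate in CHP spikes at scheduled announcements (see also Köhler, Heckens and Guhr, 2026). An irregular pattern can look exactly like stochastic volatility. Subtracting another day's log-variance removes it, but the difference does not say which of the two days was stochastic.

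In this paper, we determine how many days it takes to settle the matter. We measure the departure from the null by the quadratic variation $Q$ of the stochastic log-variance on the day in question. Table 1 shows the minimax rate for estimating $Q$ under the assumptions of Section 2. These allow for leverage, dependence across days, price jumps of index below one and independent heteroskedastic noise.

**Table 1: The minimax rate $\rho_n(T,\alpha)$ with $T$ days and a pattern of smoothness $\alpha$.**

| | $\alpha=0$ | $0<\alpha\le\frac12$ | $\frac12<\alpha<\frac34$ | $\frac34\le\alpha\le1$ |
|---|---|---|---|---|
| $T=1$ | $1$ | $1$ | $n^{-(2\alpha-1)/(4\alpha+1)}$ | $n^{-1/8}$ |
| $T=2$ | $(\log n)^{-3/2}$ | $n^{-\alpha/4}$ | $n^{-1/8}$ | $n^{-1/8}$ |
| $T\ge3$ | $n^{-1/8}$ | $n^{-1/8}$ | $n^{-1/8}$ | $n^{-1/8}$ |

The first column is the main finding. With three days, an arbitrary bounded measurable log-pattern costs nothing in rate. With two days, $Q$ is still identified, but the rate is logarithmic. We attain the exponent $3/2$ by comparing local maxima of log-variance across many scales.

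The closest work concerns volatility of volatility when total volatility is a semimartingale. Without noise, the optimal rate is $n^{-1/4}$ (Hoffmann, 2002; Vetter, 2015), and Liu (2026) finds the minimax rates under infinite-variation jumps. With noise, Li, Liu and Zhang (2022) obtain the rate $n^{-1/8}$ and a test for a diffusive component. That rate is our benchmark. Their setting accommodates a differentiable pattern, which is absorbed by the drift of volatility, but not an arbitrary rough one. Chong and Todorov (2024) difference log-variance across days to protect a roughness test against an erratic pattern, without attributing variation to a single day. Brutsche and Riepl (2026) give sharp tests of constant volatility, and Andersen, Su, Todorov and Zhang (2024) estimate the pattern over long spans. To our knowledge, the dependence of the rate on $T$ and $\alpha$ has not been studied.

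We borrow several ideas. The three-day estimator combines the three-cornered hat of Grubbs (1948) and Gray and Allan (1974) with the autocovariance correction of Zhou (1996). Multiresolution schemes built on maxima appear in Heijmans and Goutsias (2000). That an irregular mean can hide a variance is known from Wang, Brown, Cai and Levine (2008) and, with a logarithmic rate, Kotekal (2024). The threshold $3/4$ echoes Cheridito (2001).

Section 2 presents the model and the main results, Section 3 constructs the estimators, and Section 4 concludes. The proofs are in the appendix.

## 2 Theoretical setup

We index days by $t=1,\dots,T$ and the time of day by $s\in[0,1]$. Day $t$ has a filtration $(\mathcal F^t_s)$, with $\mathcal F^t_1\subseteq\mathcal F^{t+1}_0$. The efficient log-price is

$$X^t_s=X^t_0+\int_0^s a^t_x\,dx+\int_0^s\sigma^t_x\,dW^t_x+J^t_s,\qquad(\sigma^t_s)^2=\exp\big(u(s)+V^t_s\big),$$

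where $W^t$ is an $(\mathcal F^t_s)$-Brownian motion and all processes are progressively measurable. In the notation of CHP, $u=\log\sigma_u^2$ and $V=\log\sigma_{sv}^2$. Prices and volatility may change overnight. We fix $K\ge2$ and $\beta\in[1/2,1)$.

**Assumption (D$_\alpha$):** The function $u$ is deterministic and measurable, and

$$\|u\|_{(\alpha)}:=\max\bigg\{\sup_s|u(s)|,\ \sup_{0<x<1}\frac1{2x^{\alpha}}\Big(\int_0^{1-x}\big(u(s+x)-u(s)\big)^2ds\Big)^{1/2}\bigg\}\le K.$$

For $\alpha=0$, this only says that $|u|\le K$. A pattern of bounded variation, jumps included, has $\alpha=1/2$. The smooth patterns of CHP have $\alpha=1$.

**Assumption (V):** $V^t_s=V^t_0+\int_0^s\tilde a^t_x\,dx+M^t_s$, where $M^t$ is a continuous martingale with $M_0^t=0$ and $\langle M^t\rangle_s=\int_0^sq^t_x\,dx$. Each of $E|V^t_0|$, $|a^t|$, $|\tilde a^t|$ and $q^t$ is at most $K$.

**Assumption (J):** $J^t$ is the sum of its jumps, and for $s<s'$,

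$$E\Big[\sum_{s<x\le s'}\big(|\Delta J^t_x|^\beta\wedge1\big)\,\Big|\,\mathcal F^t_s\Big]\le K(s'-s).$$

This condition weakens as $\beta$ grows, so taking $\beta\ge1/2$ loses nothing.

### 2.1 Microstructure noise

We observe $Y^t_i=X^t_{i/n}+\epsilon^t_i$ for $i=1,\dots,n$.

**Assumption (A):** The $\epsilon^t_i$ are centered, mutually independent and independent of $\mathcal F^T_1$, with $\|\epsilon^t_i\|_p\le Kp$ for all $p\ge1$.

Their laws are unknown and may vary with $t$ and $i$. We write $\mathcal P_\alpha$ for the class of models that satisfy (D$_\alpha$), (V), (J) and (A).

### 2.2 Estimation and testing on a given day

Fix a day $\tau$ and put $Q=\langle M^\tau\rangle_1$. Let $\rho_n=\rho_n(T,\alpha)$ be as in Table 1.

**Theorem 2.1.** *Let $T\ge1$, $\alpha\in[0,1]$ and $\eta>0$. There are constants $0<c<C$ and estimators $\hat Q$ such that*

$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_\alpha}P\big(|\hat Q-Q|>C\rho_n\big)\le\eta,\qquad\liminf_{n\to\infty}\inf_{\check Q}\sup_{P\in\mathcal P_\alpha}P\big(|\check Q-Q|\ge c\rho_n\big)\ge\tfrac12-\eta,$$

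*where the infimum is over all estimators. The lower bound with $n^{-1/8}$ in place of $\rho_n$ holds even if $u=0$ is known and $T$ grows with $n$.*

Let $\mathcal H_0$ consist of the models in $\mathcal P_\alpha$ for which $s\mapsto V^\tau_s$ is almost surely constant. Let $\mathcal H_a(\rho)$ consist of those with $Q\ge\rho$ almost surely. Neither hypothesis further restricts the other days. The smallest total error of a test $\varphi$ is

$$\mathcal E_n(\rho)=\inf_\varphi\Big\{\sup_{\mathcal H_0}P(\varphi=1)+\sup_{\mathcal H_a(\rho)}P(\varphi=0)\Big\}.$$

**Theorem 2.2.** *Let $T$ be fixed, $\alpha\in[0,1/2]$ and $\eta>0$. Then $\liminf_n\mathcal E_n(c\rho_n)\ge1-\eta$ for some $c>0$. If $T\ge2$, then $\limsup_n\mathcal E_n(C\rho_n)\le\eta$ for some $C$.*

CHP state their hypotheses as events. In that form, Theorem 2.1 immediately gives the following.

**Corollary 2.1.** *Suppose $z_n\to\infty$ and $z_n\rho_n\to0$, and reject when $\hat Q>z_n\rho_n$. For every $P\in\mathcal P_\alpha$, both $P(\text{reject},\,Q=0)$ and $P(\text{accept},\,Q>0)$ tend to zero.*

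**Remark 1.** The long-span test of CHP also detects a nonconstant $V^\tau$ with $Q=0$. In $\mathcal P_\alpha$ this is impossible, because a small smooth function can be moved from all the $V^t$ into $u$ without changing the data.

**Remark 2.** The upper bounds allow, but do not use, two restrictions in CHP: stationary stochastic volatility, and a noise variance proportional to $\sigma_u^2$. The lower bounds use homoskedastic noise and restart $V^t$ each morning. We do not claim them under those restrictions. Under the second one, the noise itself reveals the pattern.

## 3 Estimation with one, two and three days

### 3.1 A pre-averaged estimator of local log-variance

We use pre-averaging (Jacod, Li, Mykland, Podolskij and Vetter, 2009) and truncation (Mancini, 2009). Put $k_n=\lfloor\sqrt n\rfloor$ and $\delta=4k_n/n$. Split each day into windows of $4k_n$ consecutive prices. Let $A_{i,1},\dots,A_{i,4}$ be the average prices in the four quarters of window $i$, and set

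$$\bar Y_i=A_{i,4}-A_{i,1},\qquad\bar Y_i'=A_{i,3}-A_{i,2}.$$

These two returns share no noise terms, so their product needs no bias correction. Let $\psi(x)=(-\upsilon)\vee(x\wedge\upsilon)$, where $\upsilon=\delta^\varpi$ and $3/(8-2\beta)\le\varpi<1/2$.

For $\gamma\in[1/6,1/4]$, group the windows into blocks of $b=\lceil n^\gamma\rceil$. A block has length $h=b\delta$, and there are $N=\lfloor1/h\rfloor$ blocks. On day $t$, define

$$\hat c^t_j=\frac4h\sum_{i=(j-1)b+1}^{jb}\psi(\bar Y_i)\psi(\bar Y'_i),\qquad L^t_j=\log\big(\hat c^t_j\vee n^{-1}\big),\qquad j=1,\dots,N.$$

### 3.2 The polynomial rates

For $x,y\in\mathbb R^N$, write $\Delta x_j=x_j-x_{j-1}$ and

$$[x,y]=\sum_{2\le i,j\le N,\ |i-j|\le1}\Delta x_i\,\Delta y_j.$$

With $\tau,\tau',\tau''$ distinct days, our estimators are

$$\hat Q_1=[L^\tau,L^\tau],\qquad\hat Q_2=[L^\tau,L^\tau-L^{\tau'}],\qquad\hat Q_3=[L^\tau-L^{\tau'},L^\tau-L^{\tau''}].$$

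A rough pattern affects $L^t_j$ in two ways. It shifts the level, and this cancels across days. It also changes the weights with which $V^t$ is averaged inside a block, and this does not cancel. The cross products in $[\cdot,\cdot]$ make the result insensitive to those unknown weights, and they remove the bias from estimation error as well.

**Theorem 3.1.** *The following hold uniformly over $\mathcal P_\alpha$.*

1. *If $\gamma=1/4$, then $\hat Q_3-Q=O_P(n^{-1/8})$.*
2. *If $\gamma=1/4$, then $\hat Q_2-Q=O_P(n^{-\alpha/4}+n^{-1/8})$.*
3. *If $\alpha>1/2$ and $\gamma=\min\{1/4,\,1/2-1/(4\alpha+1)\}$, then $\hat Q_1-Q=O_P(\rho_n(1,\alpha))$.*

### 3.3 Two days and a merely bounded pattern

For $\alpha=0$, the pattern can ruin $\hat Q_2$ at any one scale, but not at many scales at once. Across $\Lambda$ scales, differences of local averages of a bounded function have a bounded sum of squares on average, so they can typically be of size $\Lambda^{-1/2}$. Local maxima decrease as the interval shrinks. Their differences therefore have a bounded sum of absolute values on average, and are typically at most of size $\Lambda^{-1}$. Robust averaging over scales gains a further factor $\Lambda^{-1/2}$.

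Take $\gamma=1/4$, $\Lambda=\lfloor(\log_5n)/48\rfloor$ and $m=5^{3\Lambda}\le n^{1/16}$. For $i\in\{1,\dots,m\}$ and $0\le\ell\le\Lambda$, let $I_\ell(i)$ be the set of the form $\{k5^\ell+1,\dots,(k+1)5^\ell\}$ that contains $i$. For $\ell\ge1$, denote the consecutive fifths of such a set $I$ by $I^1,\dots,I^5$. For $y\in\mathbb R^m$, define a smoothed maximum and its second difference:

$$\mathsf m_I(y)=\frac1\Lambda\log\sum_{i\in I}e^{\Lambda y_i},\qquad x_I(y)=2\mathsf m_{I^3}(y)-\mathsf m_{I^1}(y)-\mathsf m_{I^5}(y).$$

Let $e_\ell(i)$ equal $1$ if $i\in I_\ell(i)^2$, $-1$ if $i\in I_\ell(i)^4$, and $0$ otherwise. Call $i$ *active* if $e_\ell(i)\ne0$ for some $1\le\ell\le\Lambda$. With $\Psi(x)=\arctan(\Lambda x)$, let $\phi_i(y)$ be the unique root $c$ of

$$F_i(c):=\sum_{\ell:\,e_\ell(i)\ne0}\Psi\big(e_\ell(i)\,x_{I_\ell(i)}(y)-c\big)=0.$$

Set $\phi_i=0$ if $i$ is inactive. The number $\phi_i(y)$ estimates the jump of $y$ at $i$. Finally, put $j_i=1+\lfloor(i-1)N/m\rfloor$, $y^t_i=L^t_{j_i}$ and

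$$\tilde Q_2=\sum_{i=2}^m\phi_i(y^\tau)\,\big(\Delta y^\tau_i-\Delta y^{\tau'}_i\big).$$

**Theorem 3.2.** *Uniformly over $\mathcal P_0$, $\tilde Q_2-Q=O_P\big((\log n)^{-3/2}\big)$.*

The tuning of $\tilde Q_2$ serves to establish the rate and is not meant for realistic $n$.

## 4 Conclusion

In the model studied here, neither a long span nor a smooth pattern is needed to detect diffusive stochastic volatility on a given day. One day gives the benchmark estimation rate if $\alpha\ge3/4$. Two days give it if $\alpha\ge1/2$, which includes jumps at announcements. Three days give it for every bounded log-pattern. None of these thresholds can be lowered. Our results concern rates and consistent tests. We have not derived limit distributions or examined finite-sample behavior.

## Appendix A: Proofs of the upper bounds

At most three days are used, and $P(\sup_s|V^t_s|\ge R)\le C/R$ uniformly over $\mathcal P_0$. We stop $V^t$ when $|V^t|$ reaches $R$, and replace it by zero if $|V_0^t|\ge R$. This preserves the assumptions, so we may assume $|V^t|\le R$. Constants may depend on $K,R,\beta,\varpi$, and $n$ is large. Put $v=1/b$ and $\theta=vh^{-1/2}$. Then

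$$hv=\delta,\qquad h\le C\delta^{1/2}\le C'v,\qquad v\le C\delta^{1/3},\qquad\theta\le C.$$

Let $\mathcal G^t_s$ be generated by $\mathcal F^t_s$ and the noise up to time $s$ of day $t$. Call a variable $r$ *negligible* if $\|r\|_2\le Cv$ and $\|r\|_{p_0}\le C\delta^{1/2}$, where $p_0\in(1,2]$ is fixed below. In particular, $\|r\|_2\le C\delta^{1/2}$ suffices.

**Lemma A.1.** *There are numbers $U_j\in[-K,K]$, the same on all days, with $\sum_j(\Delta U_j)^2\le Ch^{2\alpha-1}$ and*

$$L^t_j=U_j+V^t_{(j-1)h}+f^t_j+\nu^t_j+r^t_j.$$

*Here $(f^t_j)_j$ are martingale differences for $(\mathcal G^t_{jh})_j$ with $\|f^t_j\|_p\le C_pv^{1/2}$ for all $p$. The variable $\nu^t_j$ is $\mathcal G^t_{(j-3)^+h}$-measurable with $|\nu^t_j|\le Cv$, and $r^t_j$ is negligible.*

*Proof.* We drop $t$, and sums over $i$ run over block $j$. We have $\bar Y_i=\int g_i\,dX+\bar\epsilon_i$ and $\bar Y'_i=\int g'_i\,dX+\bar\epsilon'_i$. The functions $0\le g'_i\le g_i\le1$ are supported in window $i$, with $g_ig'_i=g'_i$ and $\int g'_i=\delta/4$. Thus $w_j=(4/h)\sum_ig'_i$ is a probability density on block $j$, with $w_j\le4/h$ and $w_j(s)=w_{j-1}(s-h)$. Define

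$$U_j=\log\int e^uw_j\,ds,\qquad\mu_j(ds)=e^{u(s)-U_j}w_j(s)\,ds.$$

Then $|\Delta U_j|\le e^{2K}\int w_j(s)|u(s)-u(s-h)|\,ds$. Jensen's inequality and (D$_\alpha$) give the bound on $\sum_j(\Delta U_j)^2$.

*Step 1: drift and jumps.* Let $Z_i=\int g_i\sigma\,dW+\bar\epsilon_i$ and $D_i=\int g_ia\,ds$, and define $Z'_i,D'_i$ likewise. We have $\|Z_i\|_p\le C_p\delta^{1/2}$ and $|D_i|\le K\delta$. Since $\varpi<1/2$, the probability that $|Z_i+D_i|>\upsilon$ vanishes faster than any power of $n$. The same holds with primes. Hence

$$\big\|\psi(Z_i+D_i)\psi(Z'_i+D'_i)-Z_iZ'_i\big\|_p\le C_p\delta^{3/2}.$$

Put $\kappa_i=\psi(\bar Y_i)\psi(\bar Y'_i)-\psi(Z_i+D_i)\psi(Z'_i+D'_i)$. Then $|\kappa_i|\le4\upsilon(\upsilon\wedge\sum|\Delta J|)$, with the sum over window $i$. As $\upsilon\wedge x\le\upsilon^{1-\beta}(x^\beta\wedge1)$, Assumption (J) bounds the conditional means of $|\kappa_i|$ and $\kappa_i^2$ at the start of the window by $C\upsilon^{2-\beta}\delta$ and $C\upsilon^{4-\beta}\delta$.

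Split $\chi_j=(4/h)\sum_i\kappa_i$ into its compensator and a martingale. We have $\varpi(2-\beta)>1/2$, $\upsilon^{4-\beta}\le\delta^{3/2}$ and $\varpi\ge3/7$. So, by Burkholder's inequality,

$$\|\chi_j\|_1\le C\upsilon^{2-\beta},\qquad\|\chi_j\|_2\le C\big(\delta^{1/2}+h^{-1/2}\delta^{3/4}\big)\le Cv,$$

$$\|\chi_j\|_p\le C_p\big(\delta^{1/2}+v^{1/2}\delta^{2\varpi-1}\big)\le C_p\delta^{1/42}.$$

Interpolating the first two bounds gives $\|\chi_j\|_{p_0}\le C\delta^{1/2}$ for $p_0$ close to one. Therefore $\hat c_j-(4/h)\sum_iZ_iZ'_i$ is negligible.

*Step 2: freezing $V$.* The variables $Z_iZ'_i-\int g'_i\sigma^2ds$ are martingale differences. So

$$\frac4h\sum_iZ_iZ'_i=\int w_j\sigma^2ds+\xi_j,\qquad\|\xi_j\|_p\le C_pv^{1/2}.$$

For $|x|\le R$, let $\xi_j(x)$ be $\xi_j$ computed with $\sigma^2=e^{u+x}$, and put $\zeta_j(x)=e^{-U_j-x}\xi_j(x)$. Then $\zeta_j(x)=\zeta_j^0+e^{-x/2}\zeta_j^1+e^{-x}\zeta_j^2$. The three coefficients are centered, jointly independent of $\mathcal G_{(j-1)h}$, and at most $C_pv^{1/2}$ in $L^p$.

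Write $x_j=V_{(j-1)h}$. Freezing $V$ at $x_j$ changes $Z_i$ and $Z_i'$ by at most $C(\delta h)^{1/2}$ in $L^4$. Martingale orthogonality then gives $\|\xi_j-\xi_j(x_j)\|_2\le C(hv)^{1/2}=C\delta^{1/2}$. Moreover,

$$e^{-U_j-x_j}\int w_j\sigma^2ds=\int e^{V_s-x_j}\mu_j(ds)=1+\bar M_j+O_{L^2}(h),$$

where $\bar M_j=\int(M_s-M_{(j-1)h})\,\mu_j(ds)$ and $\|\bar M_j\|_p\le C_ph^{1/2}$. Thus $\omega_j:=\hat c_je^{-U_j-x_j}-1$ equals $\bar M_j+\zeta_j(x_j)$ plus a negligible term. The $L^p$ bounds above also give $\|\omega_j\|_p\le C_p\delta^{1/42}$ for every $p$.

*Step 3: the logarithm.* Choose a $C^2$ function $\lambda$ with bounded first and second derivatives that equals $\log(1+\cdot)$ on $[-1/2,1/2]$. We have $|L_j|\le C\log n$, and $P(|\omega_j|>1/2)$ vanishes faster than any power of $n$. So $L_j-U_j-x_j-\lambda(\omega_j)$ is negligible. Since $\lambda$ is Lipschitz and $|\lambda(y+z)-y-\lambda(z)|\le C|y|(|y|+|z|)$, so is $\lambda(\omega_j)-\bar M_j-\lambda(\zeta_j(x_j))$.

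Put $\pi_j(x)=E\lambda(\zeta_j(x))$. It has Lipschitz constant $Cv^{1/2}$, and $|\pi_j|\le Cv$ because $|\lambda(y)-y|\le Cy^2$. Set

$$f_j=\bar M_j+\lambda(\zeta_j(x_j))-\pi_j(x_j),\qquad\nu_j=\pi_j\big(V_{(j-3)^+h}\big).$$

As $\|\pi_j(x_j)-\nu_j\|_2\le C(vh)^{1/2}$, the lemma follows. ∎

**Lemma A.2.** *Let $G^t=L^t-U$. Then*

$$E\big|[G^t,G^t]-\langle M^t\rangle_1\big|\le C\theta,\qquad E\big|[U,G^t]\big|\le Ch^{\alpha-1/2}\theta,\qquad\big|[U,U]\big|\le Ch^{2\alpha-1}.$$

*If $\gamma=1/4$ and $t\ne t'$, then also $E|[G^t,G^{t'}]|\le C\theta$.*

*Proof.* Put $d_j=M_{jh}-M_{(j-1)h}$, $f'_j=d_j-f_j$ and $S_j=f_j+f'_{j-1}$. Then $\Delta G_j=S_j+\Delta\nu_j+\tilde r_j$, with $\tilde r_j$ negligible. In $\sum_{|i-j|\le1}S_iS_j$, the products of two factors from the same block add up to

$$\sum_{j=2}^N\big(f_j^2+f_{j-1}'^{\,2}\big)+2\sum_{j=2}^{N-1}f_jf'_j=\sum_{j=2}^{N-1}d_j^2+f_N^2+f_1'^{\,2}.$$

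This is within $C(h^{1/2}+v)\le C\theta$ of $\langle M\rangle_1$ in $L^1$. The other products form four martingale sums, each at most $CN^{1/2}v\le C\theta$ in $L^2$.

For $|i-j|\le1$, $S_j$ involves only blocks numbered $i-2$ or higher, and $\Delta\nu_i$ is known when these blocks begin. So the products $S_j\Delta\nu_i$ also form finitely many martingale sums, of order $N^{1/2}v^{3/2}$. By Hölder's inequality, the products $S_j\tilde r_i$ contribute at most $CNv^{1/2}\delta^{1/2}\le C\theta$. The remaining terms contribute at most $CNv^2\le C\theta^2$. This proves the first bound.

Let $|\Delta U|$ denote the Euclidean norm. In $[U,G]$, the terms with $S_j$ are at most $C|\Delta U|v^{1/2}$ in $L^2$, and $v^{1/2}\le C\theta$. By Cauchy–Schwarz, the rest is at most $C|\Delta U|N^{1/2}v$. Also $|[U,U]|\le3|\Delta U|^2$. Lemma A.1 now gives the next two bounds.

If $\gamma=1/4$, then $v\asymp\delta^{1/2}$, so $\nu_j$ is itself negligible. The products $S^t_iS^{t'}_j$ form finitely many martingale sums in the filtration of the later day, of order $N^{1/2}v$. All other terms contain a negligible factor and are bounded as before. ∎

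**Proof of Theorem 3.1.** For $\gamma=1/4$, we have $h\asymp n^{-1/4}$ and $\theta\asymp h^{1/2}$. Parts 1 and 2 follow from Lemma A.2, because

$$\hat Q_3=[G^\tau-G^{\tau'},G^\tau-G^{\tau''}],\qquad\hat Q_2=[U+G^\tau,G^\tau-G^{\tau'}].$$

For part 3, the error of $\hat Q_1=[U+G^\tau,U+G^\tau]$ is of order $h^{2\alpha-1}+n^{-1/2}h^{-3/2}$. Insert $h\asymp n^{\gamma-1/2}$. ∎

**Lemma A.3.** *The function $\phi_i$ depends only on the coordinates in $I_\Lambda(i)$, is unchanged when a constant is added to $y$, and vanishes at zero. Moreover:*

1. *If $i$ is active, then $\phi_i(y+c1_{\{\cdot\ge i\}})=\phi_i(y)+c$.*
2. *Along any direction $w$, $|\partial_w\phi_i|\le4\|w\|_\infty$ and $|\partial_w^2\phi_i|\le68\Lambda\|w\|_\infty^2$.*
3. *If $\|y\|_\infty\le K$, then $m^{-1}\sum_i\phi_i(y)^2\le C\Lambda^{-3}$.*

*Proof.* The opening claims are inherited from $x_I$. If $e_\ell(i)\ne0$, adding $c1_{\{\cdot\ge i\}}$ raises $e_\ell(i)x_{I_\ell(i)}$ by exactly $c$. This gives part 1.

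For part 2, let $\|w\|_\infty=1$ and $z_\ell=e_\ell(i)x_{I_\ell(i)}$. We have $|\partial\mathsf m_I|\le1$ and $|\partial^2\mathsf m_I|\le\Lambda$, so $|\partial z_\ell|\le4$ and $|\partial^2z_\ell|\le4\Lambda$. Implicit differentiation gives

$$\partial\phi_i=\frac{\sum\Psi'\,\partial z_\ell}{\sum\Psi'},\qquad\partial^2\phi_i=\frac{\sum\Psi'\,\partial^2z_\ell+\sum\Psi''\,(\partial z_\ell-\partial\phi_i)^2}{\sum\Psi'}.$$

Here the sums are over $\ell$ with $e_\ell(i)\ne0$, and $\Psi',\Psi''$ are evaluated at $z_\ell-\phi_i$. Now use $\Psi'>0$ and $|\Psi''|\le\Lambda\Psi'$.

For part 3, draw $i$ uniformly and reveal $I_\Lambda\supset I_{\Lambda-1}\supset\dots\supset I_0=\{i\}$ in this order. The drops $d_\ell=\mathsf m_{I_\ell}-\mathsf m_{I_{\ell-1}}$ are nonnegative and sum to at most $2K+\log5$. Also,

$$|x_{I_\ell}|\le2\sum_{k=1}^5\big(\mathsf m_{I_\ell}-\mathsf m_{I_\ell^k}\big)=10\,E[d_\ell\mid I_\ell].$$

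The dual Doob inequality (Garsia, 1973) states that $\|\sum E[d_\ell\mid\mathcal A_\ell]\|_p\le p\|\sum d_\ell\|_p$ for nonnegative $d_\ell$, nested $\sigma$-fields $\mathcal A_\ell$ and $p\ge1$. Hence $A=1+\sum_\ell|x_{I_\ell}|$ satisfies $\|A\|_p\le C_p$.

The $e_\ell$ are i.i.d. and centered, and each is independent of what was revealed before it. So $F_i(0)=\sum_\ell e_\ell\Psi(x_{I_\ell})$ is a martingale sum with bounded increments, and $\|F_i(0)\|_p\le C_p\Lambda^{1/2}$. It follows that

$$\Theta:=1220\,A^2|F_i(0)|/\Lambda^2\quad\text{satisfies}\quad\|\Theta\|_6\le C\Lambda^{-3/2}.$$

By Hoeffding's inequality, at least $\Lambda/5$ of the $e_\ell$ are nonzero, except with probability $e^{-c\Lambda}$. At most $\Lambda/10$ levels have $|x_{I_\ell}|>10A/\Lambda$. Outside the exceptional event, at least $\Lambda/10$ terms of $F_i$ therefore have $\Lambda|z_\ell-c|\le11A$ for all $|c|\le1/\Lambda$. Thus $-F_i'\ge\Lambda^2/(1220A^2)$ on that interval. If in addition $\Theta\le1/\Lambda$, then $|\phi_i|\le\Theta$. In all cases, $|\phi_i|\le4K$ by part 2. Consequently,

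$$E\phi_i^2\le E\Theta^2+16K^2\big(e^{-c\Lambda}+\Lambda^6E\Theta^6\big)\le C\Lambda^{-3}.\qquad∎$$

**Proof of Theorem 3.2.** Put $s_i=(j_i-1)h$, $\bar U_i=U_{j_i}$ and $\bar V^t_i=V^t_{s_i}$. The spacings of the $s_i$, and $1-s_m$, are at most $C/m$. By Lemma A.1, $\max_i|y^t_i-\bar U_i-\bar V^t_i|$ is at most $Cm^{1/2}n^{-1/8}$ in $L^2$. By Lemma A.3(2), replacing $y^t$ with $\bar U+\bar V^t$ changes $\tilde Q_2$ by at most $Cm^{3/2}n^{-1/8}\le Cn^{-1/32}$ in $L^1$. It remains to study

$$\sum_i\phi_i(\bar U+\bar V^\tau)\,\Delta z_i,\qquad z=\bar V^\tau-\bar V^{\tau'}.$$

The set $I_\Lambda(i)$ has $m^{1/3}$ elements and spans a time of at most $Cm^{-2/3}$. Subtract from $\bar V^\tau$ its first value on this set and apply Taylor's formula:

$$\phi_i(\bar U+\bar V^\tau)=\phi_i(\bar U)+\sum_{|l-i|<m^{1/3}}a_{il}\,\Delta\bar V^\tau_l+O_{L^2}\big(\Lambda m^{-2/3}\big).$$

Here $a_{il}$ is the derivative of $\phi_i$ at $\bar U$ in the direction $1_{\{\cdot\ge l\}}$. It is deterministic, $|a_{il}|\le4$, and $a_{ii}=1_{\{i\text{ active}\}}$. We multiply each of the three terms by $\Delta z_i$ and sum over $i$.

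The remainder contributes $O_{L^1}(\Lambda m^{-1/6})$. For the first term, use the martingale isometry, Cauchy–Schwarz for the drift, and Lemma A.3(3):

$$\Big\|\sum_i\phi_i(\bar U)\Delta z_i\Big\|_2\le C\Big(\frac1m\sum_i\phi_i(\bar U)^2\Big)^{1/2}\le C\Lambda^{-3/2}.$$

The linear term involves at most $2m^{4/3}$ pairs $(i,l)$. A product that contains a drift increment is $O_{L^1}(m^{-3/2})$, so these products contribute $O(m^{-1/6})$. Among products of martingale increments, set aside $\sum_ia_{ii}(M^\tau_{s_i}-M^\tau_{s_{i-1}})^2$. For each lag $l-i$ and each pair of days, the others form a martingale sum in the later factor, of order $m^{-1/2}$. Their total is again $O(m^{-1/6})$.

A fraction $(3/5)^\Lambda$ of the indices is inactive, so the sum set aside equals $Q+O_{L^1}(m^{-1/2}+(3/5)^\Lambda)$. All errors are $O(\Lambda^{-3/2})$, and $\Lambda\asymp\log n$. ∎

Theorems 3.1 and 3.2 give the upper bound in Theorem 2.1, where $\hat Q=0$ suffices if $\rho_n=1$. Rejecting when $\hat Q>C\rho_n/2$ gives the upper bound in Theorem 2.2.

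## Appendix B: Proofs of the lower bounds

Throughout, $X^t_0=a^t=J^t=0$, the noise is i.i.d. $N(0,1)$, and the $W^t$ are independent of the volatility. Given the log-variance paths, the days are independent and Gaussian. Let $P_f$ be the law of one day's data with log-variance $f$. We write TV for total variation. For an integer $\ell_*\ge0$ with $h:=2^{-\ell_*}\ge n^{-1/2}$, let $\mathcal C_j$ be the dyadic cells of length $h$.

The first lemma uses the spectral argument of Gloter and Jacod (2001) and Munk and Schmidt-Hieber (2010) within each cell.

**Lemma B.1.** *Let $|f|\le R$.*

1. *For bounded $g$, $\mathrm{TV}^2(P_{f+g},P_f)\le C_R\sqrt n\,h\sum_j\sup_{\mathcal C_j}|g|^2$.*
2. *If $G$ is a continuous process whose restrictions to the cells are independent and symmetric in law, then $\mathrm{TV}^2(EP_{f+G},P_f)\le C_R\,nh^2\sum_jE\sup_{\mathcal C_j}|G|^4$.*

*Proof.* Reveal $X$ at the endpoints of the cells, which can only increase TV. The data in a cell, measured from $X$ at its left endpoint, consist of $k\le2nh$ noisy prices and one exact price. The cells are independent under all the laws considered. Squared Hellinger distance dominates $\mathrm{TV}^2$, is at most $2$ and at most $\chi^2$, is convex, and is subadditive over products.

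Fix a cell, and put $d=\sqrt n\,h\ge1$ and $\bar g=\sup|g|$ on it. It suffices to prove that

$$\chi^2(P_{f+g},P_f)\le Cd\bar g^2,\qquad\chi^2\big(\tfrac12(P_{f+g}+P_{f-g}),P_f\big)\le Cd^2\bar g^4\tag{B.1}$$

when $d\bar g^2$ is below a small constant. Otherwise the Hellinger bound $2$ does the job.

The covariance matrix is $\Sigma_f=\Gamma_f+\mathrm{diag}(1,\dots,1,0)$, where $\Gamma_f$ is linear and monotone in $e^f$. Put $\Pi=\Sigma_f^{-1/2}\Gamma_f\Sigma_f^{-1/2}$, so that $0\le\Pi\le I$. The leading $k\times k$ block of $\Gamma_f$ is at most $e^Rn^{-1}(i\wedge j)_{i,j}$. The $l$th largest eigenvalue of the latter matrix is

$$\frac{e^R}{4n\sin^2\big((2l-1)\pi/(4k+2)\big)}\le\frac{Cd^2}{l^2}.$$

By the Courant–Fischer theorem, $\|\Pi\|_F^2\le\mathrm{tr}\,\Pi\le1+\sum_l(1\wedge Cd^2/l^2)\le Cd$.

Let $D_\pm=\Sigma_f^{-1/2}(\Sigma_{f\pm g}-\Sigma_f)\Sigma_f^{-1/2}$. As $\bar g\le1$, we have $-2\bar g\Pi\le D_\pm\le2\bar g\Pi$ and $0\le D_++D_-\le2\bar g^2\Pi$. For symmetric matrices, $-B\le D\le B$ implies $\|D\|_F\le\|B\|_F$. Hence

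$$x:=\max_\pm\|D_\pm\|_F^2\le Cd\bar g^2\le\tfrac14,\qquad\|D_++D_-\|_F^2\le Cd\bar g^4.$$

For signs $a,b$, the $P_f$-expectation of the product of the two likelihood ratios is

$$\det(I-D_aD_b)^{-1/2}=1+\tfrac12\mathrm{tr}(D_aD_b)+O(x^2).$$

Taking $a=b=+$ gives the first part of (B.1). Averaging over $a,b$ gives $\chi^2=\frac18\|D_++D_-\|_F^2+O(x^2)$, and hence the second part. ∎

We use the Lévy–Ciesielski expansion $B=\sum_{\ell\ge0}S_\ell$ of a standard Brownian motion, where $S_\ell=\sum_kZ_{\ell k}\varphi_{\ell k}$ with i.i.d. standard normal $Z_{\ell k}$. Level $0$ consists of the function $s\mapsto s$. Level $\ell\ge1$ consists of $2^{\ell-1}$ tents of height $2^{-(\ell+1)/2}$ on disjoint dyadic intervals.

**Lemma B.2.** *For $i=0,1$, let the vector of the $T$ log-variance paths have the law of a uniformly convergent series $F^i=\sum_{\ell,k}A^i_\ell Z_{\ell k}\varphi_{\ell k}$, with i.i.d. $Z_{\ell k}\sim N(0,I_T)$ and $T\times T$ matrices $A^i_\ell$. Suppose that*

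$$\|(A^0_\ell)^{-1}A^1_\ell-I\|\le s_\ell\le\tfrac14\quad(\ell\le\ell_*),\qquad\|A^1_\ell-A^0_\ell\|\le s_*\quad(\ell>\ell_*).$$

*Then the two laws of the data satisfy*

$$\mathrm{TV}\le C_T\Big(\sum_{\ell\le\ell_*}2^\ell s_\ell^2\Big)^{1/2}+C_{T,R}\,(\sqrt n\,h)^{1/2}s_*+P\big(\|F^0\|_\infty>R\big).$$

*Proof.* Let $F^*$ use $A^0_\ell$ for $\ell\le\ell_*$ and $A^1_\ell$ for $\ell>\ell_*$. The Kullback–Leibler divergence between the laws of $F^1$ and $F^*$ is at most $C_T\sum_{\ell\le\ell_*}2^\ell s_\ell^2$. Pinsker's inequality gives the first term.

Build $F^*$ and $F^0$ from the same $Z_{\ell k}$. A cell contains $2^{\ell-\ell_*-1}$ tents of level $\ell>\ell_*$, so

$$\Big\|\sup_{\mathcal C_j}|F^*-F^0|\Big\|_2\le C_Ts_*\sum_{\ell>\ell_*}2^{-\ell/2}(\ell-\ell_*)^{1/2}\le C_Ts_*h^{1/2}.$$

On $\{\|F^0\|_\infty\le R\}$, apply Lemma B.1(1) to each day, and then take expectations. ∎

**Lemma B.3.** *For $0<\alpha<1$, there is an almost surely finite $\Xi_\alpha$ such that $\|\sum_\ell a_\ell S_\ell\|_{(\alpha)}\le\Xi_\alpha$ whenever $|a_\ell|\le2^{\ell(1/2-\alpha)}$ for all $\ell$.*

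*Proof.* Since $E\|S_\ell\|_\infty\le C2^{-\ell/2}(\ell+1)^{1/2}$, the series $\sum_\ell2^{\ell(1/2-\alpha)}\|S_\ell\|_\infty$ is finite. Next, $\|S'_\ell\|_{L^2}^2$ is chi-square with at most $2^\ell$ degrees of freedom. By Chebyshev's inequality and Borel–Cantelli, $\Xi=\sup_\ell2^{-\ell/2}\|S'_\ell\|_{L^2}$ is finite. As $\|S_\ell\|_{L^2}\le2^{-\ell}\|S'_\ell\|_{L^2}$, the increment at lag $x$ has $L^2$ norm at most

$$\Xi\sum_\ell2^{\ell(1-\alpha)}\min(x,2^{1-\ell})\le C_\alpha\Xi x^\alpha.\qquad∎$$

**Proof of the lower bounds in Theorems 2.1 and 2.2.** Put $\rho=c\rho_n$. In each case below we give two designs whose values of $Q$ differ by $\rho$. In each design, the $V^t$ are multiples of independent Brownian motions, and $u$ is drawn independently of them. Given $u$ with $\|u\|_{(\alpha)}\le K$, the design is a model in $\mathcal P_\alpha$.

Suppose that $P(\|u\|_{(\alpha)}>K)\le\eta/4$ in both designs, and that the laws of the data are within $\eta/2$ in TV. Then the two maximal errors of any test sum to at least $1-\eta$. It follows that any estimator errs by at least $\rho/2$ with maximal probability at least $(1-\eta)/2$. We choose the constants in this order: $\kappa$ small to control $\|u\|_{(\alpha)}$, then $R$ large to control the log-variance paths, and then $c$ small.

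*Case 1: a known pattern.* Here take $\rho=cn^{-1/8}$ and $u=0$, and compare $V^\tau=B$ with $V^\tau=\sqrt{1+\rho}\,B$. Set $V^t=0$ on the other days, which are then uninformative. Apply Lemma B.2 to day $\tau$ with $s_\ell=s_*=\rho$ and $h\asymp n^{-1/4}$. Its first two terms are at most $C_R\rho n^{1/8}$. This proves the estimation bound $n^{-1/8}$ for all $T$ and $\alpha$.

*Case 2: testing with $T\ge3$ and $\alpha\le1/2$.* Let $u$ be $\kappa$ times a Brownian motion, which Lemma B.3 permits. Let $V^t$ be standard Brownian motions for $t\ne\tau$, and compare $V^\tau=0$ with $V^\tau=\sqrt\rho\,B$. With day $\tau$ listed first, the paths form a Brownian motion with covariance $\kappa^2\mathbf 1\mathbf 1^\top+\mathrm{diag}(x,1,\dots,1)$, where $x\in\{0,\rho\}$. This matrix is positive definite at $x=0$, so its symmetric square root is smooth in $x$. Lemma B.2 applies with $s_\ell=s_*=C\rho$ and $h\asymp n^{-1/4}$, as in Case 1.

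*Case 3: $T=2$ and $\alpha\le1/2$.* Let $u_*=\kappa\sum_\ell a_\ell S_\ell$, with $a_\ell\ge0$ chosen below, be independent of two further independent Brownian motions $B_1,B_2$. The designs for $(u,V^\tau,V^{\tau'})$ are

$$\text{null: }\big(u_*+\sqrt\rho\,B_1,\ 0,\ B_2\big),\qquad\text{alternative: }\big(u_*,\ \sqrt\rho\,B_1,\ \sqrt{1-\rho}\,B_2\big).$$

Put $\theta_\ell=(\kappa^2a_\ell^2+\rho)^{1/2}$ and $z_\ell=\rho/\theta_\ell\le\min\{\sqrt\rho,\rho/(\kappa a_\ell)\}$. Comparing covariances shows that we may take

$$A^0_\ell=\begin{pmatrix}\theta_\ell&0\\ \theta_\ell&1\end{pmatrix},\qquad A^1_\ell=\begin{pmatrix}\theta_\ell&0\\ \theta_\ell-z_\ell&\sqrt{1-z_\ell^2}\end{pmatrix}.$$

Here $(A^0_\ell)^{-1}A^1_\ell-I=A^1_\ell-A^0_\ell$. This matrix has norm at most $2z_\ell$, which is below $1/4$ for large $n$. By Lemma B.3, $\|\sqrt\rho B_1\|_{(\alpha)}\to0$.

If $\alpha>0$, take $a_\ell=2^{\ell(1/2-\alpha)}$ and $h\asymp n^{-1/4}$. Lemma B.3 controls $u_*$. The first two terms in Lemma B.2 are at most

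$$C\rho h^{-\alpha}+C(\sqrt n\,h)^{1/2}\rho h^{1/2-\alpha}\le C\rho\,n^{\alpha/4}=Cc.$$

If $\alpha=0$, take $\ell_*=\lfloor\log_2\sqrt n\rfloor$. Set $a_\ell=2^{\ell/2}/\ell_*$ for $\ell\le\ell_*$ and $a_\ell=0$ otherwise. Then $u_*$ is piecewise linear with $2^{\ell_*}+1$ knots, and its values are Gaussian with variance at most $2\kappa^2/\ell_*$. Hence $E\|u_*\|_\infty\le C\kappa$, uniformly in $n$. The first two terms in Lemma B.2 are at most

$$C\rho\,\ell_*^{3/2}+C\sqrt\rho\le Cc+o(1).$$

*Case 4: $T=1$ and $\alpha<3/4$.* The alternative is $u=0$ and $V^\tau=\sqrt\rho\,B$. The null has $V^\tau=0$. If $\alpha\le1/2$, take $u=\sqrt\rho\,B$ under the null. Lemma B.3 permits this for small $c$, and the laws of the data coincide.

If $1/2<\alpha<3/4$, take $h\asymp n^{-1/(4\alpha+1)}$ and, under the null, $u=\sqrt\rho\sum_{\ell\le\ell_*}S_\ell$. Since $\rho\asymp ch^{2\alpha-1}$, Lemma B.3 gives $\|u\|_{(\alpha)}\le C\sqrt c\,\Xi_\alpha$. The alternative path equals this function plus $G=\sqrt\rho\sum_{\ell>\ell_*}S_\ell$. The process $G$ is independent of $u$ and consists of independent scaled Brownian bridges on the cells. Conditioning on $u$ and using Lemma B.1(2), we obtain

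$$\mathrm{TV}\le P(\|u\|_\infty>R)+C_R(nh^3\rho^2)^{1/2}\le P(\|u\|_\infty>R)+C_R\,c.$$

Cases 1, 3 and 4 cover Table 1. Cases 2, 3 and 4 compare $\mathcal H_0$ with $\mathcal H_a(\rho)$, and so cover Theorem 2.2. ∎
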